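\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage,hyperref}

\newcommand{\alg}{\textsc{Relay}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\g}{\mathbf g}
\newcommand{\w}{\mathbf w}
\newcommand{\bb}{\mathbf b}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\one}{\mathbf 1}
\newcommand{\wo}{\w^\ast}
\newcommand{\wh}{\hat\w}
\newcommand{\vve}{\boldsymbol\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\tv}{d_{\mathrm{TV}}}

\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{defn}[lem]{Definition}
\newtheorem{conj}[lem]{Conjecture}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Breakdown Point of Efficient Sparse Regression\\ via Bipartite Planted Clique}
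\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of an $s$-sparse model $\wo\in\R^p$ from noisy Gaussian measurements when an adversary corrupts an $\alpha$ fraction of the responses. With $O(s\log p)$ samples, exhaustive search tolerates every $\alpha<1/2$. Hard thresholding is known to tolerate $\alpha<1/65$, and $L_1$ regression tolerates $\alpha<\alpha_\ast\approx0.239$.

We prove that $\alpha_\ast$ is the exact limit for \emph{all} polynomial time estimators, assuming the $k$-part bipartite planted clique conjecture of Brennan and Bresler. For every $\alpha>\alpha_\ast$, no efficient estimator has a universal, noise-stable recovery guarantee with $O(s\log p)$ standard Gaussian samples. If the covariance is only known to be within a factor $1+\gamma$ of the identity, then even $s^{2-\gamma}$ samples do not suffice, and universality is not needed.

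The proof is an average-case reduction that reaches any constant signal-to-noise ratio while keeping the design almost isotropic. It runs a feedback code along directions that the reduction itself does not know. It applies to every sparse single-index model in which the index has mean zero given the response. In particular, under the same conjecture, universal stable sparse phase retrieval from $O(s\log p)$ Gaussian measurements is impossible in polynomial time.
\end{abstract}

\hfill\begin{minipage}{0.67\linewidth}
\textit{``It remains an open question whether any polynomial time algorithm can be robust for all $\eta<0.5$.''}

\hfill S. Karmalkar and E. Price \cite{KP19}, on the corruption fraction $\eta$.
\end{minipage}

\section{Introduction}
The breakdown point of a regression method is the largest fraction of gross errors that it can survive. Legendre's heuristic of discarding the equations that fit worst, made precise as least trimmed squares \cite{R84}, attains the best possible value of $1/2$. It does so by exhaustive search. This paper asks how much of that robustness an efficient method can keep in high dimensions.

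Given a data matrix $X=[\x_1,\dots,\x_n]\in\R^{p\times n}$ with Gaussian columns, we observe
\begin{equation}\label{eq:model}
\y=X^\top\wo+\bb+\vve,\qquad \norm{\wo}_0\le s,\qquad\norm{\bb}_0\le\alpha n,
\end{equation}
where $\vve$ is dense noise and $\bb$ is chosen by an adversary who sees everything else. The goal is to estimate $\wo$ to within a constant multiple of the noise level, using about $s\log p$ samples.

Bhatia, Jain and Kar \cite{BJK15} showed that hard thresholding recovers $\wo$ for $\alpha<1/65$. Their guarantee is \emph{universal}: one draw of $X$ serves all models and all corruptions. Karmalkar and Price \cite{KP19}, extending a result of Dwork, McSherry and Talwar \cite{DMT07} for dense models, proved a universal and noise-stable guarantee for $L_1$ regression whenever
\[
\alpha<\alpha_\ast:=2\bigl(1-\Phi(\sqrt{2\log2})\bigr)\approx0.239,
\]
where $\Phi$ is the standard normal distribution function. They showed that $L_1$ regression fails beyond $\alpha_\ast$, and asked whether another efficient method reaches $1/2$.

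Earlier hardness results do not answer this question. Lower bounds for statistical queries or low-degree polynomials are known for single-index models \cite{WYW19,DPLB24}, mixtures of sparse regressions \cite{AV23} and regression with contaminated responses \cite{DGKPX26}, but they constrain only those classes of algorithms. Reductions from planted clique, introduced to this area by Berthet and Rigollet \cite{BR13b}, constrain all algorithms. The closest work to ours is that of Brennan and Bresler \cite{BB20}, who deduced $s$-to-$s^2$ gaps for robust sparse regression, mixtures of sparse regressions and sparse phase retrieval from the conjecture that we use. Their instances have a vanishing signal-to-noise ratio. On such instances the estimate $\mathbf 0$ is already accurate to within the noise level, so they say nothing about breakdown.

\textbf{Our Contributions}: Assuming the $k$-part bipartite planted clique conjecture of \cite{BB20}, we show that no polynomial time estimator extends the guarantee of \cite{KP19} to any $\alpha>\alpha_\ast$ (Theorem~\ref{thm:main}). The question above therefore has a negative answer at the sample size $O(s\log p)$, and $L_1$ regression already has the best breakdown point. For designs with unknown covariance, which is the setting of \cite{BJK15}, the number of samples needed jumps at $\alpha_\ast$ from $O(s\log p)$ to at least $s^{2-o(1)}$. This happens even when the condition number is arbitrarily close to $1$. The same reduction gives hardness for sparse phase retrieval and mixtures of sparse regressions at arbitrarily large constant signal-to-noise ratio (Corollary~\ref{cor:pr}).

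The main obstacle is isotropy. Adding a planted signal to Gaussian noise inflates the variance along $\wo$ in proportion to the signal-to-noise ratio. We need most responses to predict $\ip{\x}{\wo}$ almost exactly, with almost no inflation. We achieve this with the feedback code of Schalkwijk and Kailath \cite{SK66}: the features are split into many blocks, and each block carries a faint copy of the error left by the earlier ones. Our new step is to run this code without knowing the directions along which it is written. To do so we turn one unbalanced bipartite graph into an arbitrarily long hierarchy of spiked Gaussian matrices, each of which copies a hidden coordinate from one level to a higher one.

\textbf{Paper Organization}: Section~\ref{sec:form} states the recovery goals and the conjecture. Section~\ref{sec:method} describes the reduction and Section~\ref{sec:hard} gives its consequences for robust regression. Section~\ref{sec:ext} treats other observation models. Proofs that are omitted or only sketched there are given in full in the appendices.

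\section{Problem Formulation}\label{sec:form}
The columns of $X$ in \eqref{eq:model} are drawn independently from $\cN(\mathbf 0,\Sigma)$. An estimator receives $X$, $\y$, $s$ and, as in \cite{KP19}, the value of $\norm{\wo}_1$. It is not told $\Sigma$. Its sample size $n=n(s,p)\ge s$ is an efficiently computable function. For a constant $A\ge1$, we call its output $\wh$ \emph{accurate} if
\[
\norm{\wh-\wo}_2\le A\cdot\norm{\vve}_2/\sqrt n.
\]

\begin{defn}[Universal and Pointwise Stability]\label{def:stable}
An estimator is \emph{universally $(\alpha,A)$-stable} at $\Sigma$ if, with probability at least $1/2$, the matrix $X$ has the following property: for all $\wo,\bb,\vve$ as in \eqref{eq:model}, the output is accurate with probability at least $1/2$ over the coins of the estimator.

It is \emph{pointwise $(\alpha,A)$-stable} at $\Sigma$ if the output is accurate with probability at least $1/4$ for every fixed $s$-sparse $\wo$, independent noise $\vve\sim\cN(\mathbf 0,\sigma^2I)$ with any $\sigma>0$, and every adversary.
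\end{defn}

Both properties are required for all sufficiently large $s\le p$, and the first implies the second.

In the \emph{$k$-part bipartite planted clique} problem, we see a bipartite graph with $N$ left and $M$ right vertices. The left side is divided into $k_L$ known parts of equal size. Under $H_0$, each edge is present independently with probability $1/2$. Under $H_1$, a set $S$ containing one uniformly random vertex from each part, and a uniformly random set $T$ of $k_R$ right vertices, are chosen, and all edges between $S$ and $T$ are added. The \emph{advantage} of a test is the difference between its two acceptance probabilities.

\begin{conj}[$k$-BPC \cite{BB20}]\label{conj}
Fix $\delta>0$. If $N,M\to\infty$ are polynomially related, $k_L\le N^{1/2-\delta}$ and $k_R\le M^{1/2-\delta}$, then every randomized polynomial time test has advantage $o(1)$.
\end{conj}

The conjecture is made in \cite{BB20} for the larger range $k_L=o(\sqrt N)$, $k_R=o(\sqrt M)$. As is customary for such reductions, algorithms may do real arithmetic and draw uniform and Gaussian variables.

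We write $\norm{\cdot}$ for the operator norm and $\tv$ for total variation distance. Logarithms are natural. The sub-Gaussian norm of $t$ is $\inf\{c>0:\E e^{t^2/c^2}\le2\}$. A \emph{standard Gaussian} vector or matrix has independent $\cN(0,1)$ entries.

\section{\alg: A Reduction by Hidden Feedback}\label{sec:method}
We first describe the distribution that \alg{} aims to produce. Fix an integer $m\ge1$ and a number $\eta\in(0,1/2]$, and put $\rho=(1+\eta)^{-1/2}$ and $\omega_j=\sqrt\eta\,\rho^{j+1}$.

\begin{defn}[Feedback Encoding]\label{def:fb}
Let $\bu_1,\dots,\bu_m$ be orthonormal. The \emph{feedback encoding} of a number $t$ is
\[
\x=\g+\sqrt\eta\sum_{j=1}^me_j\bu_j,\qquad e_1=t,\qquad e_{j+1}=\rho\bigl(e_j-\sqrt\eta\ip{\g}{\bu_j}\bigr),
\]
where $\g$ is a standard Gaussian vector independent of $t$. We associate with it
\begin{equation}\label{eq:sw}
\Sigma=I+\eta\sum_{j=1}^m\bu_j\bu_j^\top,\qquad \wo=\sum_{j=1}^m\omega_j\bu_j.
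\end{equation}
\end{defn}

The next lemma is the classical analysis of the scheme of \cite{SK66}.

\begin{lem}\label{lem:fb}
The feedback encoding has the following properties.
\begin{enumerate}
\item For $1\le j\le m+1$, we have $t=\sum_{i<j}\omega_i\ip{\x}{\bu_i}+\rho^{j-1}e_j$.
\item If $t\sim\cN(0,1)$, then $\x\sim\cN(\mathbf 0,\Sigma)$ and $t=\ip{\x}{\wo}+\rho^m\xi$, where $\xi\sim\cN(0,1)$ is independent of $\x$.
\item $\x=\x^\circ+(1+\eta)t\,\wo$, where $\x^\circ$ is a linear function of $\g$ alone, with covariance at most $\Sigma$.
\end{enumerate}
\end{lem}
\begin{proof}
Write $g_j=\ip{\g}{\bu_j}$ and $a_j=\ip{\x}{\bu_j}=g_j+\sqrt\eta\,e_j$. Then
\[
\begin{pmatrix}\rho a_j\\ e_{j+1}\end{pmatrix}=\rho\begin{pmatrix}1&\sqrt\eta\\-\sqrt\eta&1\end{pmatrix}\begin{pmatrix}g_j\\ e_j\end{pmatrix},
\]
and this map is a rotation. Inverting it gives $e_j=\sqrt\eta\,\rho^2a_j+\rho e_{j+1}$, and part 1 follows by induction. Composing the rotations shows that $(\rho a_1,\dots,\rho a_m,e_{m+1})$ is an orthogonal image of $(g_1,\dots,g_m,t)$. Since $\x$ and $\g$ agree on the orthogonal complement of the $\bu_j$, this gives part 2 with $\xi=e_{m+1}$. For part 3, the coefficient of $t$ in $a_j$ is $\sqrt\eta\,\rho^{j-1}=(1+\eta)\omega_j$, and the covariance bound follows from part 2.
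\end{proof}

A noise level $\sigma=\rho^m$ thus costs a variance inflation of only $\eta\approx2\log(1/\sigma)/m$, spread over $m$ directions. The total squared inflation $m\eta^2$ tends to zero as $m$ grows.

\textbf{Sizes.} Fix also $\gamma\in(0,1/2]$, and let the integer $q$ tend to infinity. Put
\[
r=\lceil2m/\gamma\rceil,\quad L=r+m+3,\quad k=q^{L-1},\quad B=q^L,\quad k_j=k^{r+j},\quad d_j=(kB)^{r+j}\quad(0\le j\le m).
\]
With $R=\sum_{j=0}^m(r+j)$ and $K=k_m$, the graph and the regression problem have sizes
\begin{equation}\label{eq:sizes}
k_L=Rk,\quad N=RkB,\quad k_R=d_m^4,\quad M=q^2d_m^8,\qquad s=mK,\quad p=mK^3.
\end{equation}
These are all polynomial in $q$. Since $k_L^2/N=R/q$ and $k_R^2/M=1/q^2$, Conjecture~\ref{conj} applies.

\textbf{Levels.} Divide the $Rk$ left parts into $R$ \emph{groups} of $k$ parts each, and give $r+j$ groups to level $j$, for $0\le j\le m$. Let $I_j$ be the set of tuples consisting of one vertex from each group of level $j$, so that $|I_j|=d_j$. Under $H_1$, let $S_j\subset I_j$ be the $k_j$ tuples whose vertices all lie in $S$, and let $\bv_j=\one_{S_j}/\sqrt{k_j}$. The products of parts divide $I_0$ into $k_0$ known \emph{cells} of size $B^r$. Each cell contains exactly one element of $S_0$.

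\begin{algorithm}[t]
\caption{\alg}\label{algo}
\begin{algorithmic}[1]
\REQUIRE A bipartite graph with the sizes in \eqref{eq:sizes}, and mean-zero laws $\nu_1,\dots,\nu_n$ on $\R$
\STATE $(A_{ij})_{0\le i<j\le m}\leftarrow\textsc{Lift}(\text{graph})$
\STATE $X_0\leftarrow\textsc{Table}(\nu_1,\dots,\nu_n)$
\FOR{$j=1,\dots,m$}
\STATE $X_j\leftarrow j^{-1/2}\sum_{i=0}^{j-1}\textsc{Transfer}\bigl(A_{ij},\ \sqrt j\,c_{ij}X_i/\theta_{ij}\bigr)$
\ENDFOR
\STATE \textbf{return} $\textsc{Disguise}(X_1,\dots,X_m)$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{algo} uses the constants
\[
\theta_{ij}=\frac{\sqrt{k_ik_j}}{\sqrt2\,q},\qquad c_{0j}=\sqrt\eta\,\rho^{1-j},\qquad c_{ij}=-c_{0j}\,\omega_i\quad(1\le i<j),
\]
and four subroutines. None of them needs to know $S$.

\textsc{Lift}. For a tuple $a$ and a right vertex $c$, let $\chi_a(c)=\pm1$ be the product, over the vertices of $a$, of $+1$ for an edge to $c$ and $-1$ for a non-edge. For $i<j$, define $A_{ij}\in\R^{I_j\times I_i}$ by
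\[
A_{ij}[b,a]=\frac1{\sqrt2}\Bigl(\frac1{\sqrt M}\sum_{c}\chi_b(c)\chi_a(c)+g_{b,a}\Bigr),
\]
with independent $g_{b,a}\sim\cN(0,1)$. Under $H_1$, this will behave like $\theta_{ij}\bv_j\bv_i^\top$ plus a standard Gaussian matrix.

\textsc{Table}. Assign each sample index $\ell\le n$ to a cell, with at most $B^r$ indices per cell. Fill column $\ell$ of a matrix $Z\in\R^{I_0\times n}$ with independent draws from $\nu_\ell$ on its cell, and with zeros elsewhere. Return $X_0=\sqrt{k_0}\,Z$. The planted set selects one draw $t_\ell$ from each column, and $\bv_0^\top X_0=(t_1,\dots,t_n)$.

\textsc{Transfer}$(A,Q)$. If $\norm Q>1$, abort. Otherwise return $AQ+G(I-Q^\top Q)^{1/2}$, where $G$ is a fresh standard Gaussian matrix. This whitening step, and the use of the partition to select among prepared options, are adapted from the dense Bernoulli rotations of \cite{BB20}.

\textsc{Disguise}. With $h=K/k_j$, replace each entry $z$ of $X_j$ by the $h$ vertically stacked entries of $z\one/\sqrt h+(I-\one\one^\top/h)\g$, using a fresh standard Gaussian $\g\in\R^h$. This gives $B^{r+j}K\le K^3$ rows, since $B\le k^2$. Add standard Gaussian rows to reach $K^3$ rows, and permute the rows uniformly at random. Do this independently for each $j$, and stack the $m$ blocks into a $p\times n$ matrix.

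\section{Hardness Guarantees}\label{sec:hard}
View $\R^p$ as $m$ blocks of $K^3$ coordinates. Under the \emph{block prior}, $\bu_1,\dots,\bu_m$ are independent, and $\bu_j$ equals $1/\sqrt K$ on a uniformly random $K$-subset of block $j$ and zero elsewhere.

\begin{thm}\label{thm:relay}
Let $n\le s^{2-\gamma}+1$, and let $\nu_1,\dots,\nu_n$ be efficiently samplable mean-zero laws with sub-Gaussian norm at most $\log s$. Then \alg{} runs in time polynomial in $q$. Up to total variation distance $o(1)$, uniformly in the laws, its output is distributed as follows.
\begin{itemize}
\item Under $H_0$, it is a standard Gaussian matrix.
\item Under $H_1$, the vectors $\bu_1,\dots,\bu_m$ follow the block prior, the numbers $t_\ell\sim\nu_\ell$ are drawn independently, and the columns are independent feedback encodings of $t_1,\dots,t_n$.
\end{itemize}
\end{thm}
\begin{proof}[Proof (Sketch)]
The right side of the graph is so large that the central limit theorem applies to all entries of all the matrices $A_{ij}$ jointly. Thus $\textsc{Transfer}(A_{ij},Q)$ returns $\theta_{ij}\bv_j(\bv_i^\top Q)$ plus fresh noise. Line 4 therefore writes $\sum_ic_{ij}\bv_i^\top X_i$ along $\bv_j$, and by Lemma~\ref{lem:fb} this is the required signal $\sqrt\eta\,e_j$. Each level has more groups than those below it, which gives $\theta_{ij}^2\gg d_i\approx\norm{X_i}^2$. Hence, with high probability, no call aborts. See Appendix~\ref{app:relay}.
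\end{proof}

Apart from a tail bound, the only requirement on the laws $\nu_\ell$ is that they have mean zero. We will take them to be conditional laws given the responses.

\begin{defn}[Balanced Channel]
A \emph{balanced channel} is a joint law of $(t,y)$ such that $t\sim\cN(0,1)$ and $\E[t\mid y]=0$, and such that the law of $y$ and the law of $t$ given $y$ can be sampled efficiently.
\end{defn}

In the terminology of \cite{DPLB24}, the condition $\E[t\mid y]=0$ says that the generative exponent is at least two.

\begin{thm}\label{thm:channel}
Assume Conjecture~\ref{conj}. Fix a balanced channel, $\sigma,\gamma\in(0,1/2]$ and $C\ge1$. Along a sequence of sizes with $s\to\infty$ and $p\le s^3$, there is a random pair $(\Sigma,\wo)$ such that $I\preceq\Sigma\preceq(1+\gamma)I$, the vector $\wo$ is $s$-sparse, $\norm{\wo}_1$ is a known number, $\norm{\wo}_2^2\ge1/2$, and the following holds. Given the pair, draw $n$ independent samples by
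\[
\x_\ell\sim\cN(\mathbf 0,\Sigma),\qquad t_\ell=\ip{\x_\ell}{\wo}+\varepsilon_\ell,\qquad\varepsilon_\ell\sim\cN(0,\sigma^2),
\]
and obtain $y_\ell$ by passing $t_\ell$ through the channel.
\begin{enumerate}
\item If $n\le s^{2-\gamma}$, then every polynomial time algorithm that maps $(X,\y)$ to a unit vector $\hat\bv$ satisfies $\ip{\hat\bv}{\wo}\to0$ in probability.
\item If $n\le Cs\log p$, then the marginal law of $X$ is within total variation distance $o(1)$ of a standard Gaussian matrix.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:channel}. To apply the theorem to robust regression, we need a balanced channel that leaves as many responses as possible unchanged. Let $\tau=\sqrt{2\log2}$ and let $\varphi$ be the standard normal density, so that $\varphi(\tau)=\varphi(0)/2$.

\begin{lem}\label{lem:adv}
There is a balanced channel with $\mathbb P[y\ne t]=\alpha_\ast$.
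\end{lem}
\begin{proof}
If $|t|\le\tau$, set $y=t$. Otherwise set $y=-\operatorname{sign}(t)\,Y$, where $Y$ is independent and has density $2z\varphi(z)/\varphi(0)$ on $[0,\tau]$. This density integrates to one, and $\mathbb P[y\ne t]=\mathbb P[|t|>\tau]=\alpha_\ast$. Since $\E[t\,\one\{t<-\tau\}]=-\varphi(\tau)$, for $0<z\le\tau$ we have
\[
\E[t\,\one\{y\in dz\}]=\Bigl(z\varphi(z)-\varphi(\tau)\,\frac{2z\varphi(z)}{\varphi(0)}\Bigr)dz=0.
\]
Negative $z$ are symmetric, so $\E[t\mid y]=0$. Given $y$, we have $t=y$ with probability $1/(1+\sqrt{2\pi}\,\alpha_\ast|y|)$. Otherwise $t$ is a standard normal conditioned on $|t|>\tau$ and on having the sign opposite to that of $y$. Both required laws are therefore efficiently samplable.
\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
Assume Conjecture~\ref{conj}, and fix $\alpha>\alpha_\ast$ and $A\ge1$.
\begin{enumerate}
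\item For every constant $C\ge1$, no polynomial time estimator using $n\le Cs\log p$ samples is universally $(\alpha,A)$-stable at $\Sigma=I$.
\item For every $\gamma\in(0,1/2]$, no polynomial time estimator using $n\le s^{2-\gamma}$ samples is pointwise $(\alpha,A)$-stable at all $\Sigma$ with $I\preceq\Sigma\preceq(1+\gamma)I$.
\end{enumerate}
Both statements hold even if stability is required only when $p\le s^3$.
\end{thm}
\begin{proof}
Apply Theorem~\ref{thm:channel} to the channel of Lemma~\ref{lem:adv} with $\sigma=1/(20A)$. Take $\gamma=1/2$ in part 1 and $C=1$ in part 2. In both cases $n\le s^{2-\gamma}$ for large $s$. With $b_\ell=y_\ell-t_\ell$, the data satisfy $\y=X^\top\wo+\bb+\vve$. By the law of large numbers, with probability $1-o(1)$ we have $\norm{\bb}_0\le\alpha n$ and $\norm{\vve}_2\le2\sigma\sqrt n$.

Suppose that the estimator in question exists. In part 2, condition on $(\Sigma,\wo)$. Then $\vve$ is independent Gaussian noise, and $\bb$ is the work of a legal adversary except with probability $o(1)$. So the output is accurate with probability at least $1/4-o(1)$.

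In part 1, the property in Definition~\ref{def:stable} concerns $X$ alone. By part 2 of Theorem~\ref{thm:channel}, our $X$ has it with probability at least $1/2-o(1)$. The property covers every triple $(\wo,\bb,\vve)$, including triples correlated with $X$. So again the output is accurate with probability at least $1/4-o(1)$.

In either case, $\norm{\wh-\wo}_2\le1/10$ with probability at least $1/4-o(1)$. On this event,
\[
\ip{\wh/\norm{\wh}_2}{\wo}\ge\norm{\wh}_2-\tfrac1{10}\ge\tfrac1{\sqrt2}-\tfrac15>\tfrac12,
\]
which contradicts part 1 of Theorem~\ref{thm:channel}.
\end{proof}

The next theorem shows that the constant $\alpha_\ast$ is sharp and that the obstacle is purely computational. Its first part is due to \cite{KP19} for $\Sigma=I$, and its second part is standard. Appendix~\ref{app:upper} has a short proof that covers general $\Sigma$.

\begin{thm}\label{thm:upper}
Let $I\preceq\Sigma\preceq\Lambda I$ and $n\ge C_\alpha\Lambda s\log p$, where $C_\alpha$ is a large enough constant depending only on $\alpha$. The following estimators are universally $(\alpha,A)$-stable, with $A$ depending only on $\alpha$.
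\begin{enumerate}
\item For $\alpha<\alpha_\ast$, the linear program that minimizes $\norm{\y-X^\top\w}_1$ subject to $\norm{\w}_1\le\norm{\wo}_1$.
\item For $\alpha<1/2$, exhaustive minimization of $\sum_{\ell\in J}(y_\ell-\ip{\x_\ell}{\w})^2$ over $s$-sparse $\w$ and sets $J$ of size $n-\lfloor\alpha n\rfloor$.
\end{enumerate}
\end{thm}

\begin{remark}
The adversary in Theorem~\ref{thm:main} is a weak one. It handles each sample separately, looks only at the response, and writes values of magnitude at most $\tau$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} has three limitations besides being conditional. It concerns estimators that tolerate a small constant level of noise, and does not exclude an algorithm that works only when $\vve=\mathbf 0$. For $\Sigma$ exactly equal to $I$, it uses universality and reaches only $O(s\log p)$ samples; we have not proved the bound $s^{2-\gamma}$ in that case. It also says nothing about dense models with $n\ge p$.
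\end{remark}

\section{Phase Retrieval and Mixtures of Regressions}\label{sec:ext}
In sparse phase retrieval one observes $\y=|X^\top\wo|+\vve$, with absolute values taken entrywise. Here too, $O(s\log p)$ Gaussian measurements determine the signal stably \cite{EM14}. We define universal stability as in Definition~\ref{def:stable}, with no gross corruptions and with the error measured by $\min_\pm\norm{\wh\pm\wo}_2$.

\begin{cor}\label{cor:pr}
Assume Conjecture~\ref{conj}.
\begin{enumerate}
\item For all constants $A,C\ge1$, no polynomial time algorithm for sparse phase retrieval is universally stable with constant $A$ using $s\le n\le Cs\log p$ standard Gaussian measurements.
\item Fix $\sigma,\gamma\in(0,1/2]$. Let $y_\ell=\pm\ip{\x_\ell}{\wo}+\varepsilon_\ell$, with independent uniform signs and $\varepsilon_\ell\sim\cN(0,\sigma^2)$. No polynomial time algorithm using $s^{2-\gamma}$ samples finds, with constant probability, a direction having constant correlation with $\wo$, for all $I\preceq\Sigma\preceq(1+\gamma)I$ and all $s$-sparse $\wo$ with $\norm{\wo}_2^2\ge1/2$. This holds already for $p\le s^3$.
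\end{enumerate}
\end{cor}
\begin{proof}
The channel $y=|t|$ is balanced, and its output differs from $|\ip{\x_\ell}{\wo}|$ by at most $|\varepsilon_\ell|$. Part 1 now follows exactly as in part 1 of Theorem~\ref{thm:main}. The channel $y=\pm t$ with a uniform sign is also balanced, and it produces the model in part 2 because Gaussian noise is symmetric. So part 2 is an instance of part 1 of Theorem~\ref{thm:channel}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AV23} G. Arpino and R. Venkataramanan. Statistical-computational tradeoffs in mixed sparse linear regression. In \emph{COLT}, 2023.
\bibitem{BR13b} Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. In \emph{COLT}, 2013.
\bibitem{BR13a} Q. Berthet and P. Rigollet. Optimal detection of sparse principal components in high dimension. \emph{Annals of Statistics}, 41, 2013.
\bibitem{BJK15} K. Bhatia, P. Jain and P. Kar. Robust regression via hard thresholding. In \emph{NIPS}, 2015.
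\bibitem{BB20} M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. In \emph{COLT}, 2020.
\bibitem{DPLB24} A. Damian, L. Pillaud-Vivien, J. D. Lee and J. Bruna. Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529, 2024.
\bibitem{DGKPX26} I. Diakonikolas, C. Gao, D. M. Kane, A. Pensia and D. Xie. Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228, 2026.
\bibitem{DMT07} C. Dwork, F. McSherry and K. Talwar. The price of privacy and the limits of LP decoding. In \emph{STOC}, 2007.
\bibitem{EM14} Y. C. Eldar and S. Mendelson. Phase retrieval: stability and recovery guarantees. \emph{Applied and Computational Harmonic Analysis}, 36, 2014.
\bibitem{KP19} S. Karmalkar and E. Price. Compressed sensing with adversarial sparse noise via L1 regression. In \emph{SOSA}, 2019. arXiv:1809.08055.
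\bibitem{LT91} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{R84} P. J. Rousseeuw. Least median of squares regression. \emph{Journal of the American Statistical Association}, 79, 1984.
\bibitem{SK66} J. P. M. Schalkwijk and T. Kailath. A coding scheme for additive noise channels with feedback, I: no bandwidth constraint. \emph{IEEE Transactions on Information Theory}, 12, 1966.
\bibitem{V18} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{WYW19} L. Wang, Z. Yang and Z. Wang. Statistical-computational tradeoff in single index models. In \emph{NeurIPS}, 2019.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:relay}}\label{app:relay}
Implied constants in this appendix depend on $m$, $\eta$ and $\gamma$ only. All matrices have size polynomial in $q$, which gives the running time. Since $(2-\gamma)(r+m)<2r$, we have $n\le k^{2r}\le d_0$ for large $q$. In particular, the assignment of samples to cells in \textsc{Table} exists. We analyze the two main subroutines first.

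\begin{lem}\label{lem:lift}
Under $H_0$, the output of \textup{\textsc{Lift}} is within total variation distance $o(1)$ of a family $(W_{ij})$ of independent standard Gaussian matrices. Under $H_1$, conditionally on any $S$ and $T$, it is within $o(1)$ of $(\theta_{ij}\bv_j\bv_i^\top+W_{ij})$.
\end{lem}
\begin{proof}
Let $D=O(d_m^2)$ be the total number of entries in the matrices $A_{ij}$. For a right vertex $c$, let $U_c\in\{\pm1\}^D$ list the products $\chi_b(c)\chi_a(c)$. Conditionally on $S$ and $T$, the vectors $U_c$ are independent. The output is $(M^{-1/2}\sum_cU_c+\g)/\sqrt2$, with $\g$ standard Gaussian. Under $H_0$, take $T=\emptyset$.

Different levels use disjoint groups, so different entries of $U_c$ are products over different nonempty sets of left vertices. If $c\notin T$, the edge signs at $c$ are independent and uniform. Hence $U_c$ has mean zero and covariance $I$. If $c\in T$, the signs at the vertices of $S$ equal $1$, and the others are independent and uniform. Hence $\E U_c=\mathbf h$, where $\mathbf h$ lists the entries of the matrices $\one_{S_j}\one_{S_i}^\top$.

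Replace the $U_c$, one at a time, by independent vectors $V_c\sim\cN(\E U_c,I)$. Adding the other, independent, summands cannot increase total variation distance. So Lemma~\ref{lem:swap} bounds the cost of each replacement: it is $O((D/M)^{3/2})$ for $c\notin T$, where two moments match, and $O(D/M)$ for $c\in T$, where the means match. The total is
\[
O\bigl(D^{3/2}/\sqrt M+k_RD/M\bigr)=O(1/d_m).
\]
After all replacements, the output has law $\cN(k_R\mathbf h/\sqrt{2M},I)$. Since $k_R/\sqrt M=1/q$, its mean lists the matrices $\theta_{ij}\bv_j\bv_i^\top$. Under $H_0$ the mean is zero.
\end{proof}

\begin{lem}\label{lem:transfer}
Let $A=\theta\bv'\bv^\top+W$, with $W$ standard Gaussian. For every fixed $Q$ with $\norm Q\le1$, the matrix $\textup{\textsc{Transfer}}(A,Q)-\theta\bv'(\bv^\top Q)$ is standard Gaussian.
\end{lem}
\begin{proof}
The difference is $WQ+G(I-Q^\top Q)^{1/2}$. Its rows are independent centered Gaussian vectors with covariance $Q^\top Q+(I-Q^\top Q)=I$.
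\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relay}]
Under $H_1$, condition on $S$ and $T$. By Lemma~\ref{lem:lift}, at a cost of $o(1)$ we may assume that the $A_{ij}$ have exactly the Gaussian law stated there. Each cell contains one element of $S_0$, so the entries $t_\ell$ of $\bv_0^\top X_0$ are independent with laws $\nu_\ell$.

\emph{The ideal process.} Starting from the same $X_0$, define
\begin{equation}\label{eq:ideal}
X_j=G_j+\bv_j\sum_{i=0}^{j-1}c_{ij}\,\bv_i^\top X_i\qquad(1\le j\le m),
\end{equation}
where the $G_j$ are independent standard Gaussian matrices. Under $H_0$, define $X_j=G_j$ instead. Each $A_{ij}$ is used only once, in round $j$, so its noise is independent of $X_0,\dots,X_{j-1}$. Condition on these earlier matrices, and suppose that no call in round $j$ aborts. By Lemma~\ref{lem:transfer}, the $j$ calls return $\sqrt j\,c_{ij}\bv_j(\bv_i^\top X_i)$ plus independent standard Gaussian matrices. Their sum divided by $\sqrt j$ has the law \eqref{eq:ideal}. Under $H_0$ the same argument applies with no signal term. The real and ideal processes can therefore be coupled to agree until the first abort.

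Stack the $\ell$-th columns of the ideal $X_1,\dots,X_m$ into one vector, and regard $\bv_1,\dots,\bv_m$ as orthonormal vectors in the stacked space. Write $a_i$ for the coordinate of this vector along $\bv_i$. By \eqref{eq:ideal}, the signal added along $\bv_j$ is
\[
\sqrt\eta\,\rho^{1-j}\Bigl(t_\ell-\sum_{1\le i<j}\omega_ia_i\Bigr).
\]
By part 1 of Lemma~\ref{lem:fb} and induction on $j$, this equals $\sqrt\eta\,e_j$. So the stacked columns are independent feedback encodings of $t_1,\dots,t_n$.

\emph{No call aborts.} We claim that in the ideal process, with probability $1-o(1)$,
\begin{equation}\label{eq:norms}
\norm{X_i}^2\le d_i\log^3s\qquad\text{for all }0\le i\le m.
\end{equation}
Up to a permutation, $Z$ is block diagonal with at most $k_0\le B^r$ blocks. Each block has at most $B^r$ rows and columns, and independent mean-zero entries of sub-Gaussian norm at most $\log s$. Lemma~\ref{lem:norm} and a union bound give $\norm Z^2=O(B^r\log^2s)$ with probability $1-o(1)$. Hence $\norm{X_0}^2=O(d_0\log^2s)$.

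For $i\ge1$, the same lemma gives $\norm{G_i}^2=O(d_i)$ with probability $1-o(1)$, because $n\le d_i$. The matrix $X_i-G_i$ is $\bv_i$ times a row of length $n$. Entry $\ell$ of that row is a linear combination, with bounded coefficients, of $t_\ell$ and at most $m$ standard normal variables. So $\E\norm{X_i-G_i}^2=O(n\log^2s)$, and Markov's inequality completes the proof of \eqref{eq:norms}.

On the other hand, for $i<j\le m$,
\[
\frac{\theta_{ij}^2}{d_i}=\frac{k^{r+j}}{2q^2B^{r+i}}\ge\frac{k^{r+i+1}}{2q^2B^{r+i}}=\frac{q^{L-3-r-i}}2\ge\frac q2.
\]
On the event \eqref{eq:norms}, every matrix $Q$ passed to \textsc{Transfer} thus has $\norm Q^2=O(\log^3s/q)$. This is $o(1)$, since $\log s=O(\log q)$. So an abort has probability $o(1)$.

\emph{The final step.} Given its permutations, \textsc{Disguise} applies a fixed linear isometry $V$ to each stacked column, and adds independent standard Gaussian noise on the orthogonal complement of the range of $V$. This sends a standard Gaussian vector to a standard Gaussian vector. It sends a feedback encoding along $\bv_1,\dots,\bv_m$ to one along $\bu_j=V\bv_j$. The vector $\bu_j$ has exactly $K$ nonzero entries, all equal to $1/\sqrt K$ and all in block $j$. The permutations are uniform and independent of everything else, so the $\bu_j$ follow the block prior.
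\end{proof}

\section{Proof of Theorem~\ref{thm:channel}}\label{app:channel}
Put $\eta=\sigma^{-2/m}-1$, so that $\rho^m=\sigma$. Since $\eta=O(1/m)$, we can fix $m$ so large that
\begin{equation}\label{eq:m}
\eta\le\gamma\qquad\text{and}\qquad4Cm\eta^2\le1/2.
\end{equation}
Use the sizes \eqref{eq:sizes}, draw $\bu_1,\dots,\bu_m$ from the block prior, and define $(\Sigma,\wo)$ by \eqref{eq:sw}. Then $I\preceq\Sigma\preceq(1+\gamma)I$, the vector $\wo$ is $s$-sparse, $\norm{\wo}_1=\sqrt K\sum_j\omega_j$, and
\[
\norm{\wo}_2^2=\sum_{j=1}^m\eta\rho^{2j+2}=\frac{1-\sigma^2}{1+\eta}\ge\frac12.
\]

\begin{proof}[Proof of part 1]
Suppose that for some $c>0$ and infinitely many $q$, a polynomial time algorithm achieves $|\ip{\hat\bv}{\wo}|\ge c$ with probability at least $c$. We build a test for the graph.

Draw $y_1,\dots,y_n$ independently from the marginal law of $y$, and let $\nu_\ell$ be the law of $t$ given $y=y_\ell$. Let $\nu_{n+1}$ be uniform on $\pm\sqrt{\log s}$. Run \alg{} on these $n+1$ laws. Call its first $n$ columns $X$ and its last column $\z$. Compute $\hat\bv$ from $(X,\y)$, and accept if $|\ip{\z}{\hat\bv}|>(\log s)^{1/4}$. Reject if \alg{} aborts or if the algorithm fails to return a unit vector within its time bound.

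All the laws have mean zero, because the channel is balanced. Since $\E e^{t^2/4}=\sqrt2$, Markov's inequality gives $\E[e^{t^2/4}\mid y=y_\ell]\le s^3$ for all $\ell\le n$, except with probability $\sqrt2\,n/s^3=o(1)$. By Jensen's inequality, the sub-Gaussian norms are then $O(\sqrt{\log s})$. So Theorem~\ref{thm:relay} applies conditionally on $\y$, and up to an error of $o(1)$ we may use the distributions that it describes.

Under $H_0$, the vector $\z$ is standard Gaussian and independent of $(X,\y)$. The test accepts with probability $o(1)$.

Under $H_1$, the pairs $(t_\ell,y_\ell)$ for $\ell\le n$ are independent draws from the channel. They are independent of the $\bu_j$ and of the noise in the encodings. By part 2 of Lemma~\ref{lem:fb}, the data $(X,\y)$ and the model $\wo$ have exactly the joint law in the theorem. Given the $\bu_j$, the column $\z$ is independent of $\hat\bv$. By part 3 of the lemma,
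\[
\ip{\z}{\hat\bv}=\zeta\pm(1+\eta)\sqrt{\log s}\,\ip{\wo}{\hat\bv},
\]
where $\zeta$ is conditionally a centered Gaussian with variance at most $3/2$. The test therefore accepts with probability at least $c-o(1)$ for infinitely many $q$. This contradicts Conjecture~\ref{conj}.
\end{proof}

\begin{proof}[Proof of part 2]
The matrix $\Sigma$ is block diagonal and the $\bu_j$ are independent. So the $m$ row blocks of $X$ are independent, and it suffices to treat one of them. We use the second moment computation of \cite{BR13a}. The likelihood ratio of $\cN(\mathbf 0,I+\eta\bu\bu^\top)$ with respect to $\cN(\mathbf 0,I)$ is
\[
f_{\bu}(\x)=(1+\eta)^{-1/2}\exp\Bigl(\frac{\eta\ip{\x}{\bu}^2}{2(1+\eta)}\Bigr).
\]
On the span of $\bu$ and $\bu'$, the matrix $\bu\bu^\top+\bu'\bu'^\top$ has eigenvalues $1\pm\ip{\bu}{\bu'}$. A Gaussian integral then gives $\E f_{\bu}(\g)f_{\bu'}(\g)=(1-\eta^2\ip{\bu}{\bu'}^2)^{-1/2}$.

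Let $\bu,\bu'$ be independent draws from the prior on one block, and let $J\le K$ be the size of the intersection of their supports. Put $\lambda=n\eta^2/K$. Using $(1-z)^{-1/2}\le e^z$ for $0\le z\le1/2$, the $\chi^2$-divergence of the block from a standard Gaussian matrix satisfies
\[
1+\chi^2=\E\bigl(1-\eta^2J^2/K^2\bigr)^{-n/2}\le\E e^{\lambda J}.
\]
Any $i$ given coordinates all lie in the support of $\bu'$ with probability at most $(K/K^3)^i$. Hence
\[
\E e^{\lambda J}=\sum_i(e^\lambda-1)^i\,\E\binom Ji\le\bigl(1+e^\lambda/K^2\bigr)^K\le\exp(e^\lambda/K).
\]
For large $K$ we have $n\le CmK\log(mK^3)\le4CmK\log K$. By \eqref{eq:m}, $\lambda\le\frac12\log K$. So $\chi^2\le\exp(K^{-1/2})-1\to0$, and the total variation distance tends to zero as well.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Write $\norm{\bv}_\Sigma=(\bv^\top\Sigma\bv)^{1/2}\ge\norm{\bv}_2$, and let $\mathcal V=\{\bv:\norm{\bv}_\Sigma=1,\ \norm{\bv}_1\le2\sqrt s\}$. Let $\psi$ be $1$-Lipschitz with $\psi(0)=0$, and let $g\sim\cN(0,1)$. Symmetrization and the contraction principle \cite[Theorem 4.12]{LT91}, each of which costs a factor of two, give
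\[
\E\sup_{\bv\in\mathcal V}\Bigl|\frac1n\sum_\ell\psi(\ip{\x_\ell}{\bv})-\E\psi(g)\Bigr|\le8\sqrt s\;\E\Bigl\|\frac1n\sum_\ell\x_\ell\Bigr\|_\infty\le8\sqrt{\frac{2\Lambda s\log(2p)}n}.
\]
For any $\Delta>0$ depending only on $\alpha$, the supremum is thus at most $\Delta$ with probability at least $1/2$, once $C_\alpha$ is large. We fix such an $X$, with $\psi$ and $\Delta$ chosen below.

Let $F$ be the support of $\bb$, and let $\bv=\wh-\wo\neq\mathbf 0$. For both estimators, $\norm{\bv}_1\le2\sqrt s\norm{\bv}_2$. For the first, this holds because $\norm{\wh}_1\le\norm{\wo}_1$ puts at least half of the $\ell_1$ mass of $\bv$ on the support of $\wo$. For the second, $\bv$ is $2s$-sparse. So $\bv/\norm{\bv}_\Sigma\in\mathcal V$. Put $z_\ell=\ip{\x_\ell}{\bv}/\norm{\bv}_\Sigma$.

For part 1, optimality of $\wh$ and the triangle inequality give
\[
\norm{\bv}_\Sigma\Bigl(\sum_\ell|z_\ell|-2\sum_{\ell\in F}|z_\ell|\Bigr)\le2\norm{\vve}_1\le2\sqrt n\norm{\vve}_2.
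\]
Take $\psi(z)=|z|-2(|z|-\tau)_+$. The bracket is at least $\sum_\ell\psi(z_\ell)-2\tau\alpha n$. Since $\E|g|\one\{|g|>\tau\}=\E|g|/2$, we have $\E\psi(g)=2\tau\alpha_\ast$. With $\Delta=\tau(\alpha_\ast-\alpha)$, the bracket is at least $\Delta n$. This proves accuracy with $A=2/\Delta$.

For part 2, the optimal value is at most $\norm{\vve}_2^2$. Let $J$ be the optimal set. Then $J\setminus F$ omits at most $2\alpha n$ indices, and on it the vector $X^\top\bv$ has Euclidean norm at most $2\norm{\vve}_2$. Hence $\norm{\bv}_\Sigma\sum_{\ell\in J\setminus F}|z_\ell|\le2\sqrt n\norm{\vve}_2$. Take $\psi(z)=\min(|z|,h)$ with $h=1/2-\alpha$, so that $\E\psi(g)\ge h(1-h)$. With $\Delta=h^2/2$, the sum is at least $n\bigl(h(1-h)-\Delta-2\alpha h\bigr)=\Delta n$. Again $A=2/\Delta$ suffices. \qed

\section{Supplementary Results}
The first lemma is Lindeberg's replacement step, stated for total variation distance.

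\begin{lem}\label{lem:swap}
Let $\g$ be a standard Gaussian vector, independent of the random vectors $U$ and $V$. If $U$ and $V$ have the same moments of all orders below $j$, then $\tv(\g+U,\g+V)\le\E\norm U_2^j+\E\norm V_2^j$.
\end{lem}
\begin{proof}
Let $\phi$ be the density of $\g$. Its $j$-th derivative along a unit vector has $L_1$ norm $\E|\mathrm{He}_j(g)|\le\sqrt{j!}$, where $\mathrm{He}_j$ is the Hermite polynomial. By Taylor's formula, $\phi(\z-\bu)=P_{\z}(\bu)+R_{\bu}(\z)$, where $P_{\z}$ is a polynomial of degree below $j$ and $\int|R_{\bu}(\z)|\,d\z\le\norm{\bu}_2^j$. The two densities are $\E\phi(\z-U)$ and $\E\phi(\z-V)$. Their polynomial parts agree, and the remainders give the bound.
\end{proof}

\begin{lem}[{\cite[Theorem 4.4.5]{V18}}]\label{lem:norm}
There is an absolute constant $C_0$ with the following property. If a matrix $W$ has at most $d$ rows and at most $d$ columns, and its entries are independent with mean zero and sub-Gaussian norm at most $\Psi$, then $\norm W\le C_0\Psi\sqrt d$ with probability at least $1-2e^{-d}$.
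\end{lem}

\end{document}
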